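# The Resolution Limit of the Continuous LASSO as a Function of the Number of Snapshots

Claude

*Autonomous unpublished manuscript*

***Abstract*—With one snapshot, the Continuous LASSO (CLASS) can fail for sources closer than two Rayleigh lengths. Simulations indicate that more snapshots improve the resolution, but the known guarantees for many sources show no gain. We prove a sharp threshold. For $n$ independent Gaussian sources and $T$ snapshots with $(\ln n)/T\to s$, the critical separation is $\kappa(s)$ Rayleigh lengths, where $\kappa$ is a continuous nondecreasing function given by a variational formula. It starts between $76/75$ and $(\pi+4)/6<1.191$, and its limit at infinity lies between $2$ and $2\kappa(0)$. At every separation between $1.191$ and $2$, a number of snapshots of order $\ln n$ is therefore necessary and sufficient. Uncorrelated sources are recovered at separation $1.191$ for every array size, but can be missed above the Rayleigh length. The dual certificates are generated by a differential equation that moves the source correlation matrix as the aperture grows.**

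***Index Terms*—Atomic norm, continuous LASSO, direction of arrival, multiple snapshots, resolution limit.**

## I. Introduction

Convex sparse regression is a standard approach to Direction of Arrival (DOA) estimation [1]. Its grid-free form is known as CLASS [2], total variation minimization or atomic norm minimization. We measure source separation in Rayleigh lengths, that is, in units of $2\pi/m$ in electrical angle for $m$ sensors.

For one snapshot and large $m$, separation $4$ is sufficient for exact recovery [3]. This was reduced to $2.52$ in [4], and no value below $2$ is sufficient [5]. For several snapshots, the guarantees in [6], [7] retain the separation of [3], although the simulations in [4], [6] show a gain for uncorrelated sources. The authors of [8] prove that snapshots reduce the required number of sensors, again at separation $4$, and point out the scarcity of theory for the observed improvements. To our knowledge, no guarantee for general configurations of many sources has crossed the single-snapshot barrier $2$.

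### Framework

Panahi and Viberg [2] treat consistency as a joint property of the directions and the source correlation matrix $\Xi$. They evaluate their condition for two sources in the *pure* case, where no spurious estimates appear; see also [9]. We follow their viewpoint for any number of sources, and we include the impure cases, in which spurious estimates vanish with the noise. The results are as follows.

a) For uncorrelated sources there is a sharp critical separation $\kappa(0)$, and $1.013<\kappa(0)<1.191$ (Theorem 2).

b) For random waveforms with $(\ln n)/T\to s$, the critical separation is exactly $\kappa(s)$ (Theorem 5). This is the largest aperture needed by any finite pattern of sources with $-\ln\det\Xi\le s$.

c) The curve $\kappa$ is continuous, satisfies $\kappa(1/10)<1.4$, and tends to a limit of at least $2$ (Theorem 3).

### Methodology

*Certificates:* We replace the usual pointwise estimates of a dual polynomial by a matrix inequality along a path of correlation matrices. The idea of tracking a Gram matrix under alternating known and unknown unitaries comes from quantum query complexity [10], [11], and is related to polynomial design in [12]. We use a continuous version of it.

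*Matrix inequality:* We verify the inequality with one-sided band-limited interpolants of Beurling–Selberg type [13]–[15], applied to a cosine weight in the spirit of Ingham [16]. Such interpolants were used for Vandermonde matrices in [17].

*Snapshots:* We prove that consistency is a local property of the source configuration. A large deviation estimate for small correlation matrices then gives the threshold.

### Paper Constitution

Section II states the problem. Section III defines $\kappa$ and constructs certificates. Section IV contains the threshold theorems, and Section V evaluates a counterexample. The two longer proofs are in the appendices.

## II. Problem Statement

### A. DOA Estimation Problem

Take the center of a uniform linear array as phase reference. The steering vector is
$$\mathbf a(\phi)=(e^{ik\phi})_{k\in\mathcal K},\qquad \mathcal K=\{-\tfrac{m-1}2,-\tfrac{m-3}2,\dots,\tfrac{m-1}2\}.$$
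The data are $\mathbf X=\sum_{j=1}^n\mathbf a(\phi_j)\mathbf S_j+\mathbf N$, where $\phi_j\in[0,2\pi)$ and the waveforms $\mathbf S_j\in\mathbb C^{T}$ are nonzero rows. Put $u_j=\mathbf S_j/\|\mathbf S_j\|$. We identify $\mathbb C^T$ with $\mathbb R^{2T}$, so that $\langle u,v\rangle=\operatorname{Re}uv^H$, and write $\Xi_{jk}=\langle u_j,u_k\rangle$.

The sources are *uncorrelated* if $u_ju_k^H=\delta_{jk}$. They are *$\gamma$-separated* if all gaps of the set $\{\phi_j\}+2\pi\mathbb Z$ are at least $2\pi\gamma/m$.

### B. The CLASS Solution

CLASS minimizes $\frac12\|\mathbf X-\int\mathbf a\,d\mu\|_F^2+\lambda\|\mu\|$ over $\mathbb C^T$-valued measures, where $\|\mu\|$ is the total variation. Noiseless CLASS minimizes $\|\mu\|$ subject to $\int\mathbf a\,d\mu=\mathbf X$.

**Definition 1.** The sources are *consistent* if, for $\mathbf N=0$, the measure $\mu_0=\sum_j\mathbf S_j\delta_{\phi_j}$ is the unique solution of noiseless CLASS.

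In this case the noisy solutions converge weakly to $\mu_0$ as $\lambda\to0$ and $\|\mathbf N\|_F^2/\lambda\to0$; see [18]. In all our negative results, $\mu_0$ is not even a minimizer.

Let $\mathcal T_m$ be the space of functions $\sum_{k\in\mathcal K}v_ke^{ik\phi}$ with $v_k\in\mathbb C^T$. We use the standard duality criterion [4], [6], [18].

**Lemma 1.** If $\mu_0$ is a minimizer, some $Q\in\mathcal T_m$ satisfies $Q(\phi_j)=u_j$ for all $j$ and $\|Q(\phi)\|\le1$ for all $\phi$. If such a $Q$ has norm less than $1$ away from the sources and $n\le m$, the sources are consistent.

## III. The Resolution Curve

### A. Construction

Let $\mathcal B_W$ consist of the bounded functions from $\mathbb R$ to a real Euclidean space with spectrum in $[-W/2,W/2]$, in cycles. Equivalently, they have entire extensions bounded by $Ce^{\pi W|\operatorname{Im}t|}$. We use three classical facts [19].

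- Bandwidths add under multiplication.
- Bernstein's inequality $\|Q'\|_\infty\le\pi W\|Q\|_\infty$ holds.
- A uniformly bounded sequence $Q_k\in\mathcal B_{W_k}$ with $W_k\to W$ has a subsequence converging locally uniformly to a member of $\mathcal B_W$.

Call $\Lambda=\{t_j\}\subset\mathbb R$ *separated* if its gaps are at least $1$. A *correlation matrix* is the Gram matrix of real unit vectors.

**Definition 2.** For finite $\Lambda$ and unit vectors $u_j$ with Gram matrix $\Xi$, let
$$w(\Lambda,\Xi)=\inf\{W:\ \exists\,Q\in\mathcal B_W,\ \|Q\|_\infty\le1,\ Q(t_j)=u_j\ \forall j\}.$$
With $D(\Xi)=-\ln\det\Xi$, the *resolution curve* is
$$\kappa(s)=\sup\{w(\Lambda,\Xi):\ \Lambda\text{ finite and separated},\ D(\Xi)\le s\},\qquad s\ge0.\tag{1}$$

Projection onto the span of the $u_j$ shows that $w$ depends on them only through $\Xi$. Taking them to be the columns of $\Xi^{1/2}$ and using compactness, we see that the infimum is attained and that $w$ is lower semicontinuous in $\Xi$.

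The eigenvalues $\xi_k$ of $\Xi$ have mean $1$, so $D(\Xi)=\sum_k(\xi_k-1-\ln\xi_k)$. Let $a_s\le1\le b_s$ be the roots of $\xi-1-\ln\xi=s$. Since $\xi-1-\ln\xi\ge(\xi-1)^2/(2\max\{1,\xi\})$,
$$D(\Xi)\le s\ \Longrightarrow\ a_sI\preceq\Xi\preceq b_sI,\qquad\|\Xi-I\|_F^2\le2b_ss.\tag{2}$$
In particular, $\kappa(0)$ involves only $\Xi=I$.

### B. Preliminary Observations

For $\gamma$-separated sources put $t=m\phi/(2\pi\gamma)$ and $L=m/\gamma$. Their *periodic extension* is the separated set $\Lambda=\{t_j+kL\}$, with the vector $(-1)^{(m-1)k}u_j$ attached to $t_j+kL$. For any separated set, write $d(t)=\min\{1,\operatorname{dist}(t,\Lambda)\}$.

**Lemma 2.** a) If some subset of the sources has $w>\gamma$ in the variable $t$, the sources are not consistent.

b) Let $n\le m$ and $W<\gamma$. If some $Q\in\mathcal B_W$ interpolates the periodic extension and satisfies $\|Q\|^2\le1-cd^2$ with $c>0$, the sources are consistent.

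*Proof:* As functions of $t$, members of $\mathcal T_m$ lie in $\mathcal B_\gamma$. Lemma 1 gives a).

For b), take a subsequential limit of $N^{-1}\sum_{k=1}^N(-1)^{(m-1)k}Q(t+kL)$. It satisfies the same interpolation conditions and the same bound, and a shift by $L$ multiplies it by $(-1)^{m-1}$. Its Fourier series thus contains only terms $e^{ik\phi}$ with $k\in\frac{m-1}2+\mathbb Z$ and $|k|\le WL/2<m/2$. It lies in $\mathcal T_m$, and Lemma 1 applies. ∎

The next theorem gives the extra aperture that suffices to change the source correlations.

**Theorem 1. Correlation flow.** Let $\Lambda$ be finite, and let $\Xi(W)$, $W_0\le W\le W_1$, be a $C^1$ path of positive definite correlation matrices. Define
$$M_{jj}=0,\qquad M_{jk}=\frac{\Xi'_{jk}}{i\pi(t_k-t_j)}\quad(j\ne k).\tag{3}$$
If $\Xi+M\succeq0$ along the path and $w(\Lambda,\Xi(W_0))\le W_0$, then $w(\Lambda,\Xi(W_1))\le W_1$.

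*Proof:* The matrix $M$ is Hermitian and purely imaginary. Complex conjugation therefore gives $\Xi-M\succeq0$ as well.

Put $Y=\operatorname{diag}(t_j)$ and $A=i\pi\Xi^{-1}MY$, which is real. Solve $U'=UA$ with $U(W_0)=\Xi(W_0)^{1/2}$. We have
$$A^{\mathsf T}\Xi+\Xi A=i\pi(MY-YM)=\Xi'.$$
Thus $U^{\mathsf T}U$ and $\Xi$ solve the same linear initial value problem, and they are equal. Consequently $\Omega=U^{-\mathsf T}MU^{-1}$ is Hermitian, purely imaginary and of norm at most $1$. Moreover $U'=i\pi\Omega UY$.

Choose $Q_0\in\mathcal B_{W_0}$, bounded by $1$, whose value at $t_j$ is the $j$th column of $U(W_0)$. For complex $t$, solve
$$\partial_WQ(W,t)=i\pi t\,\Omega(W)\,Q(W,t),\qquad Q(W_0,t)=Q_0(t).$$
The solution is entire in $t$, and
$$\partial_W\|Q\|^2=-2\pi(\operatorname{Im}t)\,Q^H\Omega Q\le2\pi|\operatorname{Im}t|\,\|Q\|^2.$$
For real $t$ it is real and its norm is conserved. Hence $Q(W_1,\cdot)$ lies in $\mathcal B_{W_1}$ and is bounded by $1$. At $t=t_j$ the equation is that of the $j$th column of $U$, so the values at the nodes have Gram matrix $\Xi(W_1)$. ∎

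## IV. Performance Analysis

### A. Uncorrelated Sources

**Theorem 2.** We have
$$\frac{76}{75}\le\kappa(0)\le\frac{\pi+4}{6}.\tag{4}$$
If $\gamma>\kappa(0)$, all $\gamma$-separated uncorrelated sources are consistent, for every $m$, every $n$ and all source powers. If $\gamma<\kappa(0)$, this fails for every sufficiently large $m$.

*Proof:* The upper bound in (4) is proved in Appendix A. If $\gamma<\kappa(0)$, some finite separated set has $w(\Lambda,I)>\gamma$. It fits into one period when $m$ is large, and Lemma 2a applies.

We next construct functions that will also be used later. Let $\Lambda$ be any separated set, possibly infinite. Apply (1) to its finite subsets and pass to a diagonal subsequence. This gives real $q_j\in\mathcal B_{\kappa(0)}$ with
$$q_j(t_k)=\delta_{jk},\qquad\sum_jq_j^2\le1.$$
For $0<\epsilon<1$ put
$$g(t)=\Big(\frac{\sin(\pi\epsilon t/4)}{\pi\epsilon t/4}\Big)^4,\qquad p_j(t)=q_j(t)\,g(t-t_j).$$
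Then $g\in\mathcal B_\epsilon$, $|g|+|g'|\le C(1+|t|)^{-4}$ and $g^2\le1-c\min\{1,t^2\}$, with positive constants depending only on $\epsilon$. Hence
$$p_j\in\mathcal B_{\kappa(0)+\epsilon},\qquad p_j(t_k)=\delta_{jk},\qquad\sum_jp_j^2\le1-cd^2.\tag{5}$$

Now let $\kappa(0)+\epsilon<\gamma$, and let $\Lambda$ be the periodic extension. For each source, add the squares of the functions (5) belonging to its copies. Average over shifts by $L$ and take a subsequential limit. We obtain nonnegative trigonometric polynomials $h_j(\phi)$ of degree at most $(\kappa(0)+\epsilon)L<m$ with
$$h_j(\phi_k)=\delta_{jk},\qquad\sum_jh_j\le1,\tag{6}$$
where the inequality is strict away from the sources.

By the Fejér–Riesz theorem, $h_j=|r_j|^2$ with $r_j\in\operatorname{span}\{e^{ik\phi}:k\in\mathcal K\}$ and $r_j(\phi_j)=1$. The $r_j$ are linearly independent, so $n\le m$. The function $Q=\sum_jr_ju_j$ has $\|Q\|^2=\sum_jh_j$, and Lemma 1 gives consistency.

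Finally, Section V-A exhibits $76/75$-separated uncorrelated sources that are not consistent. This proves the lower bound in (4). ∎

### B. General Properties of the Curve

**Theorem 3.** The function $\kappa$ is continuous on $[0,\infty)$. For $0\le s<s'$,
$$0\le\kappa(s')-\kappa(s)\le\Big(1-\frac s{s'}\Big)\frac{\sqrt{b_{s'}s'}}{\pi a_{s'}}.\tag{7}$$
Moreover, $2\le\lim_{s\to\infty}\kappa(s)\le2\kappa(0)$.

*Proof:* The function $\sum_jq_j^2u_j$ shows that $w(\Lambda,\Xi)\le2\kappa(0)$ for every $\Xi$ and every finite separated $\Lambda$.

Let $D(\Xi)\le s'$ and $\Xi_\theta=I+\theta(\Xi-I)$. Convexity of $D$ gives $D(\Xi_{s/s'})\le s$. Starting at $W_0=\kappa(s)$, increase $\theta$ from $s/s'$ to $1$ at the speed $v=\pi a_{s'}/\sqrt{b_{s'}s'}$. The nonzero eigenvalues of $M$ occur in opposite pairs, so (2) gives
$$\|M\|\le\frac{\|M\|_F}{\sqrt2}\le\frac{v\,\|\Xi-I\|_F}{\pi\sqrt2}\le a_{s'}.$$
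Since $\Xi_\theta\succeq a_{s'}I$, Theorem 1 yields (7). Continuity follows.

For the last lower bound, use the set $\{-N,\dots,N\}$ with the scalar values $u_0=-1$ and $u_k=1$ for $k\ne0$. We claim that
$$\text{for each }\gamma<2,\text{ this pattern has }w>\gamma\text{ when }N\text{ is large}.\tag{8}$$
This is a version of the obstruction in [5]. If it were false, compactness would give $q\in\mathcal B_\gamma$ with $|q|\le1$, $q(0)=-1$ and $q(k)=1$ at all other integers. The function $1-q$ has double zeros at those integers. Hence $t^2(1-q(t))/\sin^2\pi t$ is entire and $O(1+|t|^2)$, so it is a polynomial. It tends to zero on the imaginary axis because $\gamma<2$. It therefore vanishes, which contradicts $q(0)=-1$.

By lower semicontinuity, $w>\gamma$ persists at nearby positive definite correlation matrices, and these have finite $D$. ∎

**Corollary 1. Arbitrary waveforms.** If $\gamma>(\pi+4)/3\approx2.381$, all $\gamma$-separated sources are consistent, for every $m$ and $T$.

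*Proof:* Apply Lemma 2b to $\sum_jp_j^2u_j$ on the periodic extension, with $\epsilon$ small. ∎

### C. Consistency with Few Snapshots

When $2T<n$, the matrix $\Xi$ is singular and Theorem 1 does not apply to it. The following result shows that only nearby sources matter.

**Theorem 4. Locality.** Let $s\ge0$ and $W>\kappa(s)$. There are $R,c>0$, depending only on $s$ and $W$, with the following property. Let $\Lambda$ be separated, possibly infinite, and let $u_j$ be unit vectors in a Euclidean space. Suppose that for every closed interval $J$ of length $R$, the Gram matrix $\Xi_J$ of $\{u_j:t_j\in J\}$ satisfies $D(\Xi_J)\le s$. Then some $Q\in\mathcal B_W$ satisfies $Q(t_j)=u_j$ for all $j$ and $\|Q\|^2\le1-cd^2$.

*Proof:* See Appendix B. ∎

We now let the $u_j$ be independent and uniform on the unit sphere of $\mathbb C^T$. This includes independent, temporally white, circular Gaussian sources of arbitrary powers.

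**Theorem 5. The resolution limit.** Let $m\to\infty$, let $n=n_m\to\infty$ with $n\le m$, and let $T=T_m$.

a) If $(\ln n)/T\to s<\infty$ and $\gamma>\kappa(s)$, the probability of consistency tends to $1$, uniformly over all $\gamma$-separated sets of at most $n$ directions.

b) If $(\ln n)/T\to s<\infty$ and $\gamma<\kappa(s)$, there are $\gamma$-separated sets of at most $n$ directions for which this probability tends to $0$.

c) For each $\gamma<2$ there is $c_\gamma>0$ such that the conclusion of b) holds whenever $T\le c_\gamma\ln n$.

*Proof:* In a) and b), $T\to\infty$. For $2T\ge k$, the Gram matrix of $k$ independent uniform unit vectors in $\mathbb R^{2T}$ has density proportional to $(\det\Xi)^{(2T-k-1)/2}$ on the set of correlation matrices [20, Ch. 5]. This set is bounded, and $\det\Xi$ attains its maximum $1$ at the interior point $I$. For fixed $k$, the normalizing constant is therefore $e^{o(T)}$. It follows that
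$$\Pr\{D(\Xi)>s'\}\le e^{-T(s'-o(1))},\qquad\Pr\{\Xi\in\mathcal O\}\ge e^{-T(s'+o(1))},\tag{9}$$
where $\mathcal O$ is any fixed open set containing a matrix with $D\le s'$.

a) By continuity, choose $s'>s$ and $W$ with $\kappa(s')<W<\gamma$. Take the corresponding $R$ from Theorem 4. For large $m$ we have $L>R$. An interval of length $R$ then meets the periodic extension in at most $R+1$ distinct, cyclically consecutive sources. There are at most $n(R+1)$ such groups, and the attached signs do not affect their determinants.

By (9), the hypothesis of Theorem 4 fails with probability at most $n(R+1)e^{-T(s'-o(1))}$, which tends to $0$. Lemma 2b completes the argument.

b) Suppose first that $s>0$. Choose $s'<s$ with $\kappa(s')>\gamma$. There is a finite separated set $\Lambda_0$ such that the open set $\mathcal O=\{\Xi:w(\Lambda_0,\Xi)>\gamma\}$ contains a matrix with $D\le s'$.

Since $L\ge n/\gamma$, we can place at least $c_0n$ translates of $\Lambda_0$ in one period, keeping the set separated and using at most $n$ sources. Here $c_0>0$ is fixed. The Gram matrices of the translates are independent. By Lemma 2a and (9), the probability of consistency is at most
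$$\exp\big(-c_0n\,e^{-T(s'+o(1))}\big)\longrightarrow0.$$

If $s=0$, choose $\Lambda_0$ so that $I\in\mathcal O$. By (2) and (9), $\Pr\{\Xi\in\mathcal O\}\to1$, and one copy suffices.

c) Use the pattern (8), with $k$ points, and regard its values as $\pm e_1\in\mathbb R^{2T}$. By lower semicontinuity there is $\delta\in(0,1)$, independent of $T$, such that $w>\gamma$ whenever each vector is within $\delta$ of its prescribed value.

The sphere is covered by at most $(3/\delta)^{2T}$ caps of radius $\delta$. This event thus has probability at least $(\delta/3)^{2Tk}$, which exceeds $n^{-1/2}$ when $c_\gamma$ is small. Use $c_0n$ translates as in b). ∎

## V. Numerical Results

This section evaluates closed-form expressions. No simulation is involved.

### A. Failure Above the Rayleigh Length

Suppose that $n=m-1$ uncorrelated sources admit the function $Q$ of Lemma 1. The polynomials $h_j=|Qu_j^H|^2$ have degree at most $n$, and they satisfy (6) by Bessel's inequality. Put
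$$\theta_j=\frac{\phi-\phi_j}2,\quad\omega=\prod_k\sin\theta_k,\quad\omega_j=\prod_{k\ne j}\sin\frac{\phi_j-\phi_k}2,\quad\eta_j=\sum_{k\ne j}\cot\frac{\phi_j-\phi_k}2.$$
As in [5], we factor out the double zeros of $h_j$. The conditions $h_j(\phi_j)=1$ and $h_j'(\phi_j)=0$ give
$$h_j=\frac{\omega^2}{\omega_j^2}\big(\cot^2\theta_j-2\eta_j\cot\theta_j+c_j\big),$$
and $h_j\ge0$ forces $c_j\ge\eta_j^2$. The nonnegative polynomial $1-\sum_jh_j$ has $n$ double zeros, so it equals $c\,\omega^2$ with $c\ge0$. Divide by $\omega^2$ and let $\operatorname{Im}\phi\to\infty$, so that $\cot\theta_j\to-i$. Taking real parts gives $c=\sum_j(1-c_j)/\omega_j^2$. Hence
$$\sum_j\frac{1-\eta_j^2}{\omega_j^2}\ge0.\tag{10}$$

Take $m=19$ and the $18$ electrical angles $19.2^\circ j+120^\circ l$, with $1\le j\le6$ and $0\le l\le2$. They are $76/75$-separated. With $\alpha=28.8^\circ$, the triple-angle formulas give
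$$\eta_j=3\sum_{k\ne j}\cot((j-k)\alpha),\qquad|\omega_j|\propto\prod_{k\ne j}|\sin((j-k)\alpha)|,$$
where now $1\le k\le6$. The values do not depend on $l$.

| $j$ | $\lvert\eta_j\rvert$ | $\omega_1^2/\omega_j^2$ | $(1-\eta_j^2)\,\omega_1^2/\omega_j^2$ |
|---|---|---|---|
| 1, 6 | 2.0087 | 1 | −3.035 |
| 2, 5 | 0.6809 | 1.4886 | 0.798 |
| 3, 4 | 0.1887 | 1.7096 | 1.649 |

The last column sums to less than $-0.5$, which contradicts (10). These sources are not consistent, whatever their powers.

### B. Logarithmically Many Snapshots

For $s'=0.1$ we have $a_{s'}>0.616$ and $b_{s'}<1.517$. Equations (4) and (7) give $\kappa(0.1)<1.4$. By Theorem 5, $T=\lceil10\ln n\rceil$ snapshots asymptotically suffice at a separation of $1.4$ Rayleigh lengths.

## VI. Conclusion

For independent Gaussian sources, the asymptotic resolution limit of CLASS depends on $n$ and $T$ only through $(\ln n)/T$. It falls from at least two Rayleigh lengths to less than $1.191$, and it never reaches the Rayleigh length.

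We have not found a closed form for $\kappa$, even at $0$. The constant $R$ in Theorem 4 is not evaluated, so Theorem 5 is asymptotic, whereas the guarantee in Theorem 2 holds for every array size. We make no claim that the noisy solution has exactly $n$ atoms.

## Appendix A: The Upper Bound on $\kappa(0)$

### A. A Hilbert-type inequality

Fix $0<\beta<\pi$, and let $V$ be the real span of $1$, $\cos\beta y$ and $\sin\beta y$. A nonzero member of $V$ has at most two zeros in a closed interval of length $1$. For $\psi\in V$ and $|\tau|\ge1$ put
$$\tilde\psi(\tau)=\lim_{r\downarrow0}\int_0^\infty\psi(y)e^{(2\pi i\tau-r)y}\,dy.$$
Let $\Pi_\psi$ be the smooth function on $[0,1]$ with Fourier series $\sum_{k\ne0}\tilde\psi(k)e^{-2\pi ikx}$. It is determined by linearity from
$$\Pi_1(x)=\tfrac12-x,\qquad\Pi_{e^{i\theta y}}(x)=\frac{e^{i\theta x}}{1-e^{i\theta}}-\frac i\theta\quad(\theta=\pm\beta).\tag{11}$$

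**Lemma 3.** Let $\psi\in V$ and $x\in[0,1]$ satisfy one of the following conditions.

a) $x=0$, $\psi(0)=0$ and $0<\Pi_\psi'(0)<\psi'(0)$.

b) $\Pi'_\psi(x)=0$ and $\psi(x)<0<\psi(x-1)$.

Then, for every finite separated set, the matrix with diagonal entries $-\Pi_\psi(x)$ and off-diagonal entries $\tilde\psi(t_k-t_j)$ is positive definite.

*Proof:* We represent the matrix as a Gram matrix of exponentials for a positive weight.

*Step 1: a generating function.* For $r>0$ let
$$B(r)=\sum_{k\ge0}\big(r\psi(x+k)-\psi'(x+k)\big)e^{-rk}.$$
For $\psi(x+y)=e^{i\theta y}$ with $\theta\in\{0,\pm\beta\}$, this equals $(r-i\theta)/(1-e^{i\theta-r})$. By linearity, $B$ extends meromorphically and is regular on $\mathbb R$ and at $\pm i\beta$. For $r<0$ it equals minus the same sum taken over $k<0$. By (11), $B_0:=B(0)=-\Pi_\psi'(x)$. We show that
$$r\,(B(r)-B_0)<0\qquad\text{for real }r\ne0.\tag{12}$$

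Let $P(z)=(1-z)(1-2z\cos\beta+z^2)$. Then
$$(B(r)-B_0)P(e^{-r})=\sum_{k=0}^3(\alpha_kr+\delta_k)e^{-kr}.\tag{13}$$
The two series for $B$ give
$$\alpha_0=\psi(x),\quad\delta_0=-\psi'(x)-B_0,\quad\alpha_2=\psi(x-1),\quad\alpha_3=0,\quad\delta_3=B_0.$$
With $v(y)=(1-\cos\beta y)/\beta^2$, define the continuous function
$$Z(y)=\sum_{0\le k\le\min\{y,3\}}\big(\alpha_kv'(y-k)+\delta_kv(y-k)\big),\qquad y\ge0.$$
Its Laplace transform is (13) divided by $r(r^2+\beta^2)$. This quotient is entire, because (13) vanishes at $0$ and $\pm i\beta$. On $[3,\infty)$ the function $Z$ agrees with a member of $V$, and the absence of poles forces this member to be zero. Thus
$$B(r)-B_0=\frac{r(r^2+\beta^2)}{P(e^{-r})}\int_0^3Z(y)e^{-ry}\,dy.$$
The prefactor is positive on $\mathbb R$, including at $0$. In particular $\int Z=0$.

In case a), $Z=\delta_0v<0$ on $(0,1]$ and $Z=-B_0v(y-3)>0$ on $[2,3)$. It has at most two zeros in $[1,2]$.

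In case b), $B_0=0$, so $Z$ is supported in $[0,2]$. It is negative just after $0$ because $\alpha_0<0$, and positive just before $2$ because $\alpha_2>0$. Each of its two pieces vanishes at the outer endpoint, so $Z$ has at most two zeros in $(0,2)$.

In both cases the number of sign changes is odd and at most two. Hence $Z$ changes sign exactly once, from negative to positive, at some $y_0$. The integral $\int Z(y)(e^{-ry}-e^{-ry_0})\,dy$ then has the sign of $-r$, which proves (12).

*Step 2: a band-limited minorant.* With $u=y-x$, define the entire function
$$G(y)=\frac{\sin^2\pi u}{\pi^2}\Bigg[\sum_{k\ge0}\Big(\frac{\psi(x+k)}{(u-k)^2}+\frac{\psi'(x+k)}{u-k}\Big)+\frac{B_0}u\Bigg].$$
The sequence $\psi'(x+k)$ has bounded partial sums. Summation by parts shows that the bracket is bounded for complex $u$ at distance at least $1/4$ from $\mathbb Z$. The maximum principle then gives $G\in\mathcal B_2$.

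Summing over all $k\in\mathbb Z$ and omitting $B_0/u$ would give $\psi(y)$. This is the Hermite sampling formula. It follows from $\sum_k(u-k)^{-2}=\pi^2/\sin^2\pi u$, together with the identity $\sum_ke^{i\beta k}/(u-k)=\pi e^{i(\beta-\pi)u}/\sin\pi u$ and its derivative.

Put $E=\psi\mathbf 1_{y>0}-G$. Writing the fractions as Laplace integrals gives
$$E(y)=\frac{\sin^2\pi u}{\pi^2}\times\begin{cases}-\displaystyle\int_0^\infty(B(r)-B_0)e^{ru}\,dr,&y<0,\\[3mm] \phantom{-}\displaystyle\int_{-\infty}^0(B(r)-B_0)e^{ru}\,dr,&y>0.\end{cases}$$
The bounded partial sums justify the interchange. In the second line we also use that either $x=0$ or $B_0=0$. By (12), $E>0$ almost everywhere. Since $|B(r)-B_0|\le C|r|$, we have $E=O(y^{-2})$ at infinity.

*Step 3: the matrix.* Let $\hat E(\tau)=\int E(y)e^{2\pi i\tau y}dy$. The spectrum of $G$ lies in $[-1,1]$. Hence $\hat E=\tilde\psi$ for $|\tau|>1$, and also for $|\tau|=1$ by continuity. Comparing Fourier coefficients gives
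$$\sum_kE(y+k)=\hat E(0)+\Pi_\psi(y),\qquad0<y<1.$$
Now $G(x+k)$ equals $\psi(x+k)$ for $k\ge0$ and $0$ for $k<0$. The left side therefore tends to zero as $y\to x$, so $\hat E(0)=-\Pi_\psi(x)$. The matrix in the lemma is $[\hat E(t_k-t_j)]$, which is positive definite. ∎

### B. Choice of the weight

Take $\beta=2.3$, and define
$$f(y)=\frac{\beta\cos(\beta(y-\frac12))}{2\sin(\beta/2)},\qquad F(y)=\int_0^yf,\qquad\Phi(z)=z-\frac{1-\cos\beta z}{1-\cos\beta}.$$
Both $f$ and $F$ lie in $V$, and $f$ is a probability density on $[0,1]$, symmetric about $1/2$. We have $\tilde f(\tau)=-2\pi i\tau\tilde F(\tau)$. With $\bar\Phi=\int_0^1\Phi$, (11) gives
$$\Pi_f(1-z)=-\tfrac12\Phi'(z),\qquad\Pi_F(1-z)=\tfrac12(\Phi(z)-\bar\Phi).\tag{14}$$

Let $z_0=\beta^{-1}\arcsin((1-\cos\beta)/\beta)$ be the first positive zero of $\Phi'$. Direct evaluation gives
$$f(0)=0.5146\ldots>\tfrac12,\qquad\max f<1.26,$$
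$$z_0=0.3522\ldots<\tfrac\pi\beta-1=0.3659\ldots,\qquad\Phi(z_0)=0.1658\ldots<\tfrac16.$$

On $[0,z_0]$ we have $\Phi'\ge0$, $\Phi''<0$ and $\Phi'''\ge0$. The derivative of $\Phi'^2+6\Phi$ is $2\Phi'(\Phi''+3)$, which can change sign only from negative to positive. The maximum is thus at an endpoint, and
$$\Phi'^2+6\Phi\le1\qquad\text{on }[0,z_0].\tag{15}$$

We also need
$$\chi(z):=\Phi'(z)f(-z)+\Phi''(z)F(-z)>0\qquad\text{on }[0,z_0].\tag{16}$$
For $0<z<\pi/\beta-1$ we have $f'(-z)>0$ and
$$F(-z)=\frac12-\frac{\sin(\beta(z+\frac12))}{2\sin(\beta/2)}<0.$$
Hence $\chi'(z)=-\Phi'(z)f'(-z)+\Phi'''(z)F(-z)\le0$ on $[0,z_0]$. Since $\chi(z_0)=\Phi''(z_0)F(-z_0)>0$, (16) follows.

For $H\in[0,1]$ put
$$K=K(H)=\max\big\{6(1+\sqrt{1-H^2}),\,-2H\Phi''(0)\big\}.$$
We claim that some $z\in[0,z_0]$ satisfies
$$K\Phi'(z)+2H\Phi''(z)=0,\qquad H\Phi'(z)+\tfrac K2\Phi(z)\le1.\tag{17}$$
If the second term attains the maximum, take $z=0$. Otherwise $K\Phi'+2H\Phi''$ is positive at $0$ and nonpositive at $z_0$, so it has a root. At that root, the Cauchy–Schwarz inequality and (15) give
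$$H\Phi'+\tfrac K2\Phi\le3\Phi+\sqrt{\Phi'^2+9\Phi^2}\le3\Phi+(1-3\Phi)=1.$$

Lemma 3 now applies to two functions.

- The function $\psi_1=KF$ satisfies a), because $\Pi_F'(0)=f(0)-\frac12$. Its diagonal entry is $K\bar\Phi/2$.
- The function $\psi_2=2Hf-KF$ satisfies b) at $x=1-z$. Stationarity follows from (14) and (17). Also $\psi_2(1-z)\le2.52-K/2<0$, and $\psi_2(-z)=-K\chi(z)/\Phi''(z)>0$. Its diagonal entry is $H\Phi'(z)+\frac K2(\Phi(z)-\bar\Phi)$.

By (17), the two diagonal entries add up to at most $1$.

### C. The path to the identity

Define $H(W)$ by $W=1+\int_H^12\,dh/K(h)$. It is $C^1$, with $H(1)=1$ and $H'=-K/2$. It reaches $0$ at
$$W_1\le1+\frac13\int_0^1\frac{dh}{1+\sqrt{1-h^2}}=1+\frac13\Big(\frac\pi2-1\Big)=\frac{\pi+4}6.$$
Given a finite separated set, put $\Xi_{jj}(W)=1$. For $j\ne k$ and $\tau=t_k-t_j$, put
$$\Xi_{jk}(W)=H(W)\big[e^{-i\pi W\tau}\tilde f(\tau)+e^{i\pi W\tau}\tilde f(-\tau)\big].$$
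This matrix is real and symmetric, and $\Xi(W_1)=I$. At the other end, for all $j,k$,
$$\Xi_{jk}(1)=\int_{-1/2}^{1/2}f(y+\tfrac12)\,e^{2\pi i(t_k-t_j)y}\,dy.$$
Regard $t\mapsto e^{2\pi ity}$ as a curve of unit vectors in the corresponding weighted $L^2$ space, with the real inner product. Its projection onto the span of its values at the nodes lies in $\mathcal B_1$. Thus $w(\Lambda,\Xi(1))\le1$.

Differentiating the path and using (3) gives, for $j\ne k$,
$$(\Xi+M)_{jk}=e^{-i\pi W\tau}\tilde\psi_1(\tau)+e^{i\pi W\tau}\tilde\psi_2(-\tau).$$
The exponential factors amount to conjugations by diagonal unitary matrices, and replacing $\tau$ by $-\tau$ is transposition. So $\Xi+M$ is the sum of two positive definite matrices from Lemma 3 and a nonnegative multiple of $I$. It is positive definite, and so is its real part $\Xi$. Theorem 1 gives $w(\Lambda,I)\le W_1\le(\pi+4)/6$. ∎

## Appendix B: Locality

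Choose $s'>s$ and $\epsilon\in(0,1)$ with $\kappa(s')+2\epsilon\le W$. Take $q_j$, $g$ and $p_j$ as in (5). All constants below depend only on $s$ and $W$. In particular, they do not depend on $R\ge2$, on $\Lambda$ or on the dimension.

### A. Certificates for one interval

For an interval $J$ of length $R$ and $0<\eta\le a_s/2$, consider the correlation matrix $\Gamma=(\Xi_J-\eta I)/(1-\eta)$. An eigenvalue $\xi$ of $\Xi_J$ becomes $1+(\xi-1)/(1-\eta)\ge a_s/2$. This increases $\xi-1-\ln\xi$ by at most $C\eta(\xi-1)^2$. By (2), $D(\Gamma)\le s+C'\eta$, and we fix $\eta$ so that this is at most $s'$.

By (1), some $Q_\Gamma\in\mathcal B_{\kappa(s')}$ bounded by $1$ has Gram matrix $\Gamma$ at the nodes in $J$. The function
$$\big(\sqrt{1-\eta}\,Q_\Gamma,\ \sqrt\eta\,(p_j)_{t_j\in J}\big)$$
has Gram matrix $\Xi_J$ at those nodes. Apply the partial isometry that sends its values there to the $u_j$. We obtain $Q_J\in\mathcal B_{\kappa(s')+\epsilon}$ with
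$$Q_J(t_j)=u_j\quad(t_j\in J),\qquad\|Q_J\|^2\le1-c_1d^2\ \text{ on }\mathbb R,$$
where $0<c_1\le1$. For $t_j\in J$ the norm is maximal at $t_j$, so $\langle u_j,Q_J'(t_j)\rangle=0$. If $J$ contains no nodes, take $Q_J=0$.

### B. Patching

Let $\rho=g/\int g$. Poisson summation gives $\sum_{k\in\mathbb Z}\rho(t-k)=1$. Write $Q_k$ for the function belonging to $J=[k-R/2,k+R/2]$, and put
$$P(t)=\sum_k\rho(t-k)Q_k(t).$$
Then $P\in\mathcal B_W$, and $\|P\|^2\le1-c_1d^2$ by convexity. At a node,
$$P(t_j)-u_j=\sum_k\rho(t_j-k)\big(Q_k(t_j)-u_j\big),$$
$$\langle u_j,P'(t_j)\rangle=\sum_k\rho'(t_j-k)\langle u_j,Q_k(t_j)-u_j\rangle+\sum_k\rho(t_j-k)\langle u_j,Q_k'(t_j)\rangle.$$
The terms with $|k-t_j|\le R/2$ vanish. By the decay of $g$ and Bernstein's inequality, both expressions are $O(1/R)$, uniformly in $j$.

### C. Exact interpolation

Put $P_1=P+\sum_j(u_j-P(t_j))\,p_j$. Then $P_1(t_j)=u_j$, and $\|P_1-P\|_\infty=O(1/R)$ because $\sum_j|p_j|\le C$. By Bernstein's inequality, the numbers $e_j=\langle u_j,P_1'(t_j)\rangle$ are $O(1/R)$.

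By (2), there are vectors $v_j$ with $\|v_j\|\le a_s^{-1/2}$ and $\langle v_j,u_k\rangle=\delta_{jk}$ whenever $|t_k-t_j|\le R/2$. For a bounded real sequence $\zeta$, let
$$Z(t)=\sum_j\zeta_j(t-t_j)\,p_j(t)\,v_j.$$
This function lies in $\mathcal B_W$, vanishes on $\Lambda$ and satisfies $\|Z\|_\infty\le C\|\zeta\|_\infty$. Moreover,
$$\langle u_k,Z'(t_k)\rangle=\zeta_k+\sum_{|t_j-t_k|>R/2}\zeta_j\,(t_k-t_j)\,g(t_k-t_j)\,q_j'(t_k)\,\langle u_k,v_j\rangle.$$
The sum defines an operator of norm $O(R^{-2})$ on $\ell^\infty$. For large $R$, a Neumann series gives $\zeta$ with $\|\zeta\|_\infty=O(1/R)$ and $\langle u_k,Z'(t_k)\rangle=-e_k$ for all $k$.

Set $Q=P_1+Z$ and $\nu=\|Q\|^2$. Then $Q(t_j)=u_j$, and
$$\nu(t_j)=1,\qquad\nu'(t_j)=0,\qquad\nu\le1-c_1d^2+C_1/R,\qquad|\nu'''|\le6C_2.$$
Choose $0<\delta\le1/2$ with $2C_2\delta\le c_1/4$. Then choose $R$ so large that $C_1/(R\delta^2)\le c_1/4$.

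Where $d\ge\delta$, we directly get $\nu\le1-c_1d^2/2$. Near a node, Taylor's formula evaluated at $t_j+\delta$ gives
$$\tfrac12\nu''(t_j)\le-c_1+C_2\delta+\frac{C_1}{R\delta^2}.$$
A second application gives $\nu(t_j+h)\le1-c_1h^2/2$ for $|h|\le\delta$. Theorem 4 follows with $c=c_1/2$. ∎
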